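# On the Robustness Margin of Robust Adversarial Reinforcement Learning: Sharp Limits for Linear Quadratic Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust adversarial reinforcement learning (RARL) trains a controller against an adversary so that it tolerates model error. For discrete-time linear quadratic (LQ) systems with state feedback, Zhang, Hu and Başar (2020) proved that a double-loop algorithm with exact gradients keeps the closed-loop $\mathcal H_\infty$-norm below one if it starts below one. We determine how far this guarantee improves when the initial norm is at most $\gamma<1$.

i) Over all systems with $d$ states, the supremum of the norm of the learned controller is exactly $\tanh(2d\operatorname{artanh}\gamma)$.

ii) If training starts from the nominal linear quadratic regulator (LQR), the critical size of $\gamma$ is $\Theta(d^{-1/3})$ instead of $\Theta(d^{-1})$. In high enough dimension, adversarial training can therefore turn an arbitrarily robust nominal controller into one with almost no margin.

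iii) For any fixed fraction of the allowed stepsize, there are two-state systems on which one update raises the norm from nearly zero to nearly one, although the limit again has norm nearly zero.

As a consequence of our analysis, LQR is within a factor $2d$ of the optimal state-feedback $\mathcal H_\infty$-norm, and this factor is best possible. The upper bounds need no conditioning assumptions, while the extremal examples are ill-conditioned.

## 1 Introduction

A policy trained in simulation is deployed on a system that differs from the simulator. RARL [2, 3] models the difference as an adversary and trains the policy to play well against it. In the LQ setting, the success of this idea can be measured exactly. Let $\Gamma(K)$ be the closed-loop $\mathcal H_\infty$-norm of a gain $K$, normalized by the adversary's penalty. Then $1/\Gamma(K)$ is the size of the smallest dynamic model error that destabilizes $K$.

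Zhang, Hu and Başar [1] give a two-stage method with guarantees for its second stage. The first stage decreases $\Gamma$ to obtain an initialization with $\Gamma(K_0)<1$. The second runs a double-loop natural policy gradient (NPG) algorithm, whose iterates satisfy $\Gamma(K_n)<1$ and converge to the Nash equilibrium (NE) gain $K^*$.

This guarantee is the same whether $\Gamma(K_0)$ is $0.99$ or $0.01$. One would expect more. Robustness gained in the first stage should partly survive the second, and adversarial training should not be much less robust than training with no adversary. We determine when these expectations hold. Our contributions are as follows:

- **The exact guarantee at convergence.** With $d$ states, $\Gamma(K_0)\le\gamma<1$ implies $\Gamma(K^*)\le\tanh(2d\operatorname{artanh}\gamma)$. The bound is sharp for every $d$ and $\gamma$, even with scalar control and disturbance. For example, a 50-state controller that tolerates 20 times the training perturbation can be trained into one that tolerates less than 1.001 times it.
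- **The harm that adversarial training can do.** Suppose that the nominal LQR gain has norm at most $\gamma<1$, and put $\sigma=\gamma^3/(4-3\gamma^2)$. The worst case of $\operatorname{artanh}\Gamma(K^*)-\operatorname{artanh}\gamma$ lies between $(2\lfloor (d-1)/3\rfloor-1)\operatorname{artanh}\sigma$ and $2d\operatorname{artanh}\sigma$.
- **No margin during training.** Already for $d=2$, no bound below one that depends only on $\Gamma(K_0)$ and $\Gamma(K^*)$ being small can hold for all iterates and all stepsizes allowed in [1].

The first two results concern $K^*$, so they apply to every algorithm that converges to the NE.

**Related work.** The invariance of $\{\Gamma<1\}$ under NPG was established in [4] under the name *implicit regularization*; see also [5]. Later work treats finite-horizon problems with sampled gradients [6], global linear rates and inexact updates [7], and a single-loop method [8]. These works certify robustness at the level used in training. They do not give a system-independent bound in terms of the initial norm. The nominal cost of adversarial training is bounded in [9], and the closed-loop resolvent of LQR is bounded in [10] through controllability parameters.

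In control theory, $K^*$ is the central, or minimum-entropy, $\mathcal H_\infty$ controller [11]. The closest negative result that we know is the counterexample of Ushida and Kimura [12] to the conjecture of Mustafa and Glover that the norm of the central solution is monotone in the design level. We show that the comparison with the nominal design can fail by an unbounded factor, and we find the dimension needed for this up to a constant. To our knowledge, neither this result nor the exact bound above was known.

Our upper bounds use a hyperbolic version of the twice-the-sum-of-Hankel-singular-values inequality of Enns [13] and Glover [14]. Removing one state at a time, and testing tightness with widely separated poles, are ideas from that literature. Green's relative error bound [15] has a similar multiplicative form. Our diagonal example is a Nevanlinna–Pick problem, and its analysis parallels the factorization of $J$-inner functions [16].

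## 2 Preliminaries

### 2.1 LQ RARL and the Robustness Margin

A *game with $d$ states* is a system
$$x_{t+1}=Ax_t+Bu_t+Cw_t,\qquad z_t=(Q^{1/2}x_t,\ R^{1/2}u_t),\tag{2.1}$$
with $x_t\in\mathbb R^d$, $Q>0$, $R>0$, and inputs of any dimensions. The protagonist $u$ minimizes $\sum_t(|z_t|^2-|w_t|^2)$, and the adversary $w$ maximizes it. The weight $R^w$ of [1] has been absorbed into $C$, which changes neither the norm below nor the protagonist's iterates.

A matrix is *stable* if its spectral radius $\rho$ is below one. We write $M^H$ for the conjugate transpose and $|x|_M^2=x^HMx$. For $A-BK$ stable, define
$$\mathcal T_K(\lambda)=\begin{bmatrix}Q^{1/2}\\-R^{1/2}K\end{bmatrix}(\lambda I-A+BK)^{-1}C,\qquad \Gamma(K)=\max_{|\lambda|=1}\|\mathcal T_K(\lambda)\|.$$
Such a gain is *robustly stabilizing* if $\Gamma(K)<1$. By the small gain theorem, $K$ tolerates every stable feedback from $z$ to $w$ of gain below $1/\Gamma(K)$.

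For $P\ge0$ with $I-C^\top PC>0$, let $\widetilde P=P+PC(I-C^\top PC)^{-1}C^\top P$. We use the following standard results [17, Chapter 3], [18], [4].

**Fact 2.1.**

(a) A stabilizing $K$ is robustly stabilizing if and only if
$$P=Q+K^\top RK+(A-BK)^\top\widetilde P(A-BK)\tag{2.2}$$
has a solution $P_K\ge0$ with $S_K:=I-C^\top P_KC>0$ and $A-BK-CL(K)$ stable, where $L(K):=-S_K^{-1}C^\top P_K(A-BK)$. This solution is unique.

(b) A robustly stabilizing gain exists if and only if
$$P=Q+A^\top PA_*,\qquad A_*=\big(I+(BR^{-1}B^\top-CC^\top)P\big)^{-1}A\tag{2.3}$$
has a solution $P^*\ge0$ with $S_*:=I-C^\top P^*C>0$ and $A_*$ stable. This solution is unique. The gain $K^*=R^{-1}B^\top P^*A_*$ is robustly stabilizing, and $A_*=A-BK^*-CL^*$ with $L^*=L(K^*)$. Moreover, $Q\le P^*=P_{K^*}\le P_K$ for every robustly stabilizing $K$.

Setting $C=0$ in (2.3) gives the *nominal* gain $K_{\rm lqr}$. Its norm $\Gamma(K_{\rm lqr})$ is always evaluated with the true $C$.

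### 2.2 The Double-Loop RARL Scheme

In the algorithm of [1], the inner loop computes $L(K_n)$. The outer loop takes the NPG step
$$K_{n+1}=K_n-2\eta\big[(R+B^\top\widetilde P_{K_n}B)K_n-B^\top\widetilde P_{K_n}A\big].\tag{2.4}$$
Suppose that $K_0$ is robustly stabilizing and $0<\eta\le\bar\eta:=1/(2\|R+B^\top\widetilde P_{K_0}B\|)$. Then $\Gamma(K_n)<1$ for all $n$, and $K_n\to K^*$ [1, Lemma 4.1 and Theorem 4.2].

For $0<\gamma<1$, the best possible guarantees on the limit are
$$\Phi_d(\gamma)=\sup\{\Gamma(K^*):\ \Gamma(K_0)\le\gamma\text{ for some stabilizing }K_0\},$$
$$\Psi_d(\gamma)=\sup\{\Gamma(K^*):\ \Gamma(K_{\rm lqr})\le\gamma\}.$$
Both suprema range over all games with $d$ states. We also set
$$\sigma(\gamma)=\frac{\gamma^3}{4-3\gamma^2},\qquad\text{so that}\qquad\operatorname{artanh}\sigma(\gamma)=\operatorname{artanh}\gamma-2\operatorname{artanh}\frac\gamma2.\tag{2.5}$$

## 3 Margin Loss in Policy-Based LQ RARL

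We give two constructions, with proofs in §A.

### 3.1 Margin Loss due to a Single Update

Consider an oscillator that is damped through its first coordinate and disturbed through its second. A greedy controller drives the first coordinate to zero. This cuts the second coordinate off from its damping.

**Example 3.1.** For small $c,\alpha>0$, put $\kappa=c\sqrt\alpha$ and $\beta=1/(1+\kappa^2)$. Let
$$A=\begin{bmatrix}\cos\alpha&\sin\alpha\\-\sin\alpha&\cos\alpha\end{bmatrix}\begin{bmatrix}1-\alpha&0\\0&\beta\end{bmatrix},\quad B=\begin{bmatrix}1\\0\end{bmatrix},\quad C=\begin{bmatrix}0\\\kappa\end{bmatrix},$$
with $Q=\operatorname{diag}(2\alpha-\alpha^2,\kappa^2\beta^2)$, $R=1$ and $K_0=0$.

**Theorem 3.2.** For all $\varepsilon,\nu\in(0,1)$, the parameters of Example 3.1 can be chosen so that
$$\Gamma(K_0)\le\varepsilon,\qquad\Gamma(K^*)\le\varepsilon,\qquad\Gamma(K_1)\ge\|\mathcal T_{K_1}(1)\|\ge1-\varepsilon$$
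for every stepsize $\eta\in[\nu\bar\eta,\bar\eta]$.

The control is scalar, so $\eta=\bar\eta$ is also the Gauss–Newton, or policy iteration, step.

### 3.2 Margin Loss at the Equilibrium

The loss in Theorem 3.2 is temporary. The next example makes it permanent.

**Example 3.3.** Fix $h_1,\dots,h_d\in(-1,1)$. For small $\epsilon,q>0$, put
$$a_i=1+\epsilon^i,\qquad b_i=\sqrt{a_i^2-1},\qquad g_i=(-1)^{i-1}h_i.$$
Let $A=\operatorname{diag}(a_i)$, $Q=qI$ and $R=1$. Let $B$ and $C$ be the column vectors with entries $b_i$ and $g_ib_i$.

**Lemma 3.4.** Let $s_k=2\sum_{i\le k}h_i$ and $\theta=2\sum_{i\le d}\operatorname{artanh}h_i$. For every $\delta>0$, there are $\epsilon,q>0$ such that Example 3.3 has a robustly stabilizing gain and:

(a) some stabilizing $K$ has $\Gamma(K)\le\max_i|h_i|+\delta$;

(b) $|s_d|-\delta\le\Gamma(K_{\rm lqr})\le\max_k|s_k|+\delta$;

(c) $\Gamma(K^*)\ge\|\mathcal T_{K^*}(1)\|\ge\tanh|\theta|-\delta$.

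Thus a well-chosen gain pays only for the largest $|h_i|$. The nominal gain adds up the $h_i$, and the NE gain adds up their inverse hyperbolic tangents. A block $(-h/2,-h/2,h)$ with $h>0$ contributes zero to the first sum and a positive amount to the second. Repeating this block separates the nominal gain from the NE gain.

**Theorem 3.5.** For every $d\ge1$ and $\gamma\in(0,1)$,
$$\Phi_d(\gamma)\ge\tanh(2d\operatorname{artanh}\gamma),$$
$$\Psi_d(\gamma)\ge\tanh\Big(\operatorname{artanh}\gamma+\big(2\lfloor\tfrac{d-1}3\rfloor-1\big)\operatorname{artanh}\sigma(\gamma)\Big).$$
Both bounds hold already for games with scalar $u$ and $w$.

**Remark 3.6** (Constant Perturbations Suffice). In both examples the large gain occurs at $\lambda=1$, where $v=\mathcal T_K(1)$ is a real vector. The static perturbation $w=v^\top z/|v|^2$ has norm $1/|v|$ and places a closed-loop eigenvalue at one. The loss of margin is therefore already visible under constant errors in $(A,B)$.

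## 4 Matching Guarantees

We now show that the equilibrium constructions are extremal: exactly for $\Phi_d$, and up to a constant factor in $d$ for $\Psi_d$. The proofs are in §B.

### 4.1 A Hyperbolic Gain Bound

Both guarantees follow from one matrix inequality.

**Lemma 4.1.** Let $\Omega\in\mathbb C^{d\times d}$ be invertible, $W\in\mathbb C^{m\times d}$, $M\ge0$, $Y\ge0$ and $a\ge0$. Suppose that

(i) $MW^HWM+\Omega M+M\Omega^H\ge0$;

(ii) $W^HW\le Y\Omega+\Omega^HY$;

(iii) $\rho(MY)\le\sinh^2a$.

Then $\|I+W\Omega^{-1}MW^H\|\le\cosh(2da)$.

The proof adds one state at a time and shows that each state increases a hyperbolic angle by at most $2a$.

### 4.2 Arbitrary Initializations

**Theorem 4.2.** In every game with $d$ states, each robustly stabilizing $K_0$ satisfies
$$\Gamma(K^*)\le\tanh\big(2d\operatorname{artanh}\Gamma(K_0)\big).$$
Consequently, $\Phi_d(\gamma)=\tanh(2d\operatorname{artanh}\gamma)$.

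To certify $\Gamma(K^*)\le\ell$ from the initial norm alone, robustification must thus reach the level $\tanh(\operatorname{artanh}(\ell)/(2d))$. Letting the adversary vanish gives a statement about ordinary LQR.

**Corollary 4.3.** Every system (2.1) with $d$ states and $(A,B)$ stabilizable satisfies
$$\Gamma(K_{\rm lqr})\le2d\inf_{K\text{ stabilizing}}\Gamma(K).$$
For each $d$, the constant $2d$ is best possible.

### 4.3 The Nominal Initialization

Optimality of $K_{\rm lqr}$ improves the contribution of each state from order $\gamma$ to order $\gamma^3$.

**Theorem 4.4.** In every game with $d$ states and $\Gamma(K_{\rm lqr})\le\gamma<1$,
$$\big|\operatorname{artanh}\Gamma(K^*)-\operatorname{artanh}\Gamma(K_{\rm lqr})\big|\le2d\operatorname{artanh}\sigma(\gamma).$$
Consequently, for $0<\gamma<1$,
$$2\Big\lfloor\frac{d-1}3\Big\rfloor-1\ \le\ \frac{\operatorname{artanh}\Psi_d(\gamma)-\operatorname{artanh}\gamma}{\operatorname{artanh}\sigma(\gamma)}\ \le\ 2d.$$

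**Remark 4.5** (Critical Scales). Let $d\to\infty$, with $\gamma$ depending on $d$. Then $\Phi_d(\gamma)\to0$ exactly when $d\gamma\to0$, and $\Phi_d(\gamma)\to1$ exactly when $d\gamma\to\infty$. Since $\gamma^3/4\le\sigma(\gamma)\le\gamma^3$, the same statements hold for $\Psi_d$ with $d\gamma^3$ in place of $d\gamma$.

## 5 Concluding Remarks

We have determined how much of an initial robustness margin LQ RARL must retain. At convergence, the answer is an explicit function of the dimension. During training, with the full stepsize range of [1], no margin is retained even for two states. If a level $\ell$ with $\Gamma(K_0)<\ell<1$ is required throughout, it should be built into the game. Replacing $C$ by $C/\ell$ and applying [1] keeps every iterate below $\ell$.

Three questions remain open. The bounds in Theorem 4.4 differ by an asymptotic factor of three. Example 3.3 has widely separated time scales and a small $Q$, so better bounds may hold for well-conditioned systems. Finally, Example 3.1 depends on the lower bound on the stepsize, and we do not know whether infinitesimal steps retain a margin in fixed dimension.

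## Broader Impact

This work is theoretical. It suggests that, in safety-critical applications, the robustness of an adversarially trained controller should be measured again after training and before any intermediate iterate is deployed.

# Supplementary Materials

## A Proofs for Section 3

### A.1 Proof of Theorem 3.2

**Step 1: The initialization.** Let $P=\operatorname{diag}(1,\beta)$. Then $1-C^\top PC=\beta$, $\widetilde P=I$ and $Q+A^\top A=P$. So $P$ solves (2.2) for $K=0$, with worst-case closed-loop matrix $\operatorname{diag}(1,1+\kappa^2)A$.

Both this matrix and $A$ have the form
$$I+\alpha F+O(\alpha^2+c^2\alpha),\qquad F=\begin{bmatrix}-1&1\\-1&0\end{bmatrix}.$$
The eigenvalues of $F$ are $(-1\pm i\sqrt3)/2$. In a fixed eigenbasis of $F$, the norm of $I+\alpha F$ is $\sqrt{1-\alpha+\alpha^2}$, which is at most $1-\alpha/4$ for $\alpha\le1/2$. For $c$ and $\alpha$ below an absolute constant, both matrices therefore have norm at most $1-\alpha/8$ in that basis.

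It follows that $P=P_{K_0}$ and $\bar\eta=1/4$. It also follows that $\|(\lambda I-A)^{-1}\|=O(1/\alpha)$ on the unit circle. Since $\|Q\|^{1/2}=O(\sqrt\alpha)$ and $|C|=c\sqrt\alpha$, we get $\Gamma(K_0)=O(c)$ uniformly in $\alpha$. The inequality of Theorem 4.2, proved independently in §B.3, gives $\Gamma(K^*)=O(c)$. Fix $c$ so that both norms are at most $\varepsilon$.

**Step 2: The first iterate.** By (2.4), $K_1=2\eta B^\top A$, so $A-BK_1=\operatorname{diag}(1-2\eta,1)A$. This gain is stabilizing by §2.2.

Consider a steady state under a constant $w$, scaled so that $x=(y,1)$. The first row of the dynamics reads
$$y=(1-2\eta)\big((1-\alpha)y\cos\alpha+\beta\sin\alpha\big),$$
which gives $0\le y\le\alpha/(2\eta)$. The second row gives
$$0<\kappa w=1-\beta\cos\alpha+(1-\alpha)y\sin\alpha\le\kappa^2\beta+\frac{\alpha^2}2+\frac{\alpha^2}{2\eta}\le\kappa^2\beta+\frac{\beta\alpha^2}{\eta}.$$
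Here we used $\eta\le1/4$ and $\beta\ge5/8$. Since $|z|\ge\kappa\beta$,
$$\|\mathcal T_{K_1}(1)\|\ge\Big(1+\frac{\alpha}{c^2\eta}\Big)^{-1}.$$
Any sufficiently small $\alpha\le\varepsilon c^2\nu/4$ completes the proof. $\square$

### A.2 Proof of Lemma 3.4

We compute at $q=0$ as $\epsilon\to0$, and then perturb $q$.

**Step 1: The Riccati solutions.** Replace $C$ by $\tau C$ in (2.3), where $\tau$ is one of $0$, $1$ and $(\max_i|h_i|+\delta)^{-1}$. Define
$$(X_\tau)_{ij}=\frac{b_ib_j(1-\tau^2g_ig_j)}{a_ia_j-1},\qquad\text{so that}\qquad AX_\tau A=X_\tau+BB^\top-\tau^2CC^\top.$$
As $\epsilon\to0$, we have $X_\tau\to\operatorname{diag}(1-\tau^2g_i^2)>0$ and $C\to0$. For small $\epsilon$, the matrix $P=X_\tau^{-1}$ is therefore positive definite, and $1-\tau^2C^\top PC>0$. Substitution shows that $P$ solves (2.3) with $Q=0$, with
$$A_*=X_\tau A^{-1}X_\tau^{-1},\qquad K^{(\tau)}=B^\top A^{-1}X_\tau^{-1}.$$
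In particular, $A_*$ is stable.

**Step 2: The nominal gain.** Let $t(\lambda)$ be the transfer function from $w$ to $u$ under $K^{(0)}$. It is strictly proper, with denominator $\prod_j(\lambda-1/a_j)$. Row $i$ of the dynamics is
$$(a_i-\lambda)x_i+b_iu+g_ib_iw=0,\tag{A.1}$$
so $t(a_i)=-g_i$. The function
$$F(\lambda)=t(\lambda)\prod_j\frac{a_j\lambda-1}{\lambda-a_j}$$
has the same modulus as $t$ on the unit circle. It vanishes at infinity, and its only possible poles are simple ones at the $a_i$. Computing residues gives
$$F=\sum_ig_i\pi_i\varphi_i,\qquad\pi_i=\prod_{j\ne i}\frac{a_ia_j-1}{a_i-a_j},\qquad\varphi_i(\lambda)=\frac{a_i^2-1}{a_i-\lambda}.$$
Here $\pi_i\to(-1)^{i-1}$, so $g_i\pi_i\to h_i$. Also, $|\varphi_i-a_i|=1$ on the unit circle.

Given $|\lambda|=1$, choose $k$ such that $|\lambda-1|\le\epsilon^{i+1/2}$ for all $i<k$ and $|\lambda-1|\ge\epsilon^{i-1/2}$ for all $i>k$. Then $\varphi_i=2+o(1)$ for $i<k$ and $\varphi_i=o(1)$ for $i>k$, uniformly in $\lambda$. With $s_0=0$, this yields
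$$|F(\lambda)|\le|s_{k-1}+h_k|+|h_k|+o(1)=\max\{|s_{k-1}|,|s_k|\}+o(1).$$
Moreover, $F(1)\to s_d$.

**Step 3: The NE gain.** Put $\lambda=1$ and $u=-K^{(1)}x$. Use the coordinates $\mu_j=b_j(A^{-1}X_1^{-1}x)_j$, in which $u=-\sum_j\mu_j$. Equation (A.1) becomes
$$\sum_jN_{ij}(1-g_ig_j)\mu_j-\sum_j\mu_j+g_iw=0,\qquad N_{ij}=\frac{(a_i-1)a_j}{a_ia_j-1}.\tag{A.2}$$
The limit of $N_{ij}$ is $1$ for $j>i$, $1/2$ for $j=i$, and $0$ for $j<i$.

To solve the limiting system, define
$$y_k=(-1)^{k-1}\sum_{j\le k}\mu_j,\qquad v_k=w-\sum_{j>k}g_j\mu_j.$$
Then $y_0=0$, $|y_d|=|u|$ and $v_d=w$. The limiting equations and the definitions give, respectively,
$$y_i-y_{i-1}=h_i(v_i+v_{i-1}),\qquad v_i-v_{i-1}=h_i(y_i+y_{i-1}).$$
Adding and subtracting them,
$$v_i\pm y_i=\Big(\frac{1+h_i}{1-h_i}\Big)^{\pm1}(v_{i-1}\pm y_{i-1}).$$
Hence $(y_d,v_d)=v_0(\sinh\theta,\cosh\theta)$.

In particular, $w=0$ forces $v_0=0$ and then $\mu=0$, so the limiting system is nonsingular. For small $\epsilon$, the matrix $I-A+BK^{(1)}$ is therefore invertible, and $|u/w|\to\tanh|\theta|$.

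**Step 4: Making $Q$ positive definite.** Fix $\epsilon$ so that the errors in Steps 2 and 3 are below $\delta/2$. At each of the three solutions, the derivative of the residual of (2.3) is $E\mapsto A_*^\top EA_*-E$. This map is invertible because $A_*$ is stable.

By the implicit function theorem, the solutions continue to $Q=qI$ for small $q>0$. Positivity and stability of $A_*$ persist. Fact 2.1(b) identifies the resulting gains for $\tau=0$ and $\tau=1$ as $K_{\rm lqr}$ and $K^*$, so (b) and (c) follow by continuity. For the third value of $\tau$, Fact 2.1(b) gives a gain with $\tau\Gamma(K)<1$. This proves (a). $\square$

### A.3 Proof of Theorem 3.5

Take $0<h<\gamma$ and $0<\delta<\gamma-h$. For $\Phi_d$, apply Lemma 3.4(a) and (c) with every $h_i=h$, so that $\theta=2d\operatorname{artanh}h$.

For $\Psi_d$, let $n=\lfloor(d-1)/3\rfloor$. Take $h_1=h/2$, followed by $n$ copies of $(-h/2,-h/2,h)$, followed by zeros. Every $s_k$ lies in $\{-h,0,h\}$, so Lemma 3.4(b) gives $\Gamma(K_{\rm lqr})\le\gamma$. By (2.5),
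$$\theta=2\operatorname{artanh}\frac h2+2n\operatorname{artanh}\sigma(h)=\operatorname{artanh}h+(2n-1)\operatorname{artanh}\sigma(h).$$
In both cases, let $\delta\to0$ in Lemma 3.4(c), and then let $h\to\gamma$. $\square$

## B Proofs for Section 4

### B.1 Three Identities

Write $x^+=Ax+Bu+Cw$. Completing the square in $w$ and then in $u$ gives, for all $(x,u,w)$,
$$|z|^2-|w|^2+|x^+|_{P^*}^2-|x|_{P^*}^2=|\hat z|^2-|\hat w|^2,\tag{B.1}$$
where
$$\hat z=(R+B^\top\widetilde P^*B)^{1/2}(u+K^*x),\qquad\hat w=S_*^{1/2}w-S_*^{-1/2}C^\top P^*(Ax+Bu).$$
Both $\hat z$ and $\hat w$ vanish when $u=-K^*x$ and $w=-L^*x$. Similarly, if $K$ is robustly stabilizing and $u=-Kx$, then
$$|z|^2-|w|^2+|x^+|_{P_K}^2-|x|_{P_K}^2=-|e|^2,\qquad e=S_K^{1/2}(w+L(K)x).\tag{B.2}$$
We also use the polarized forms of these identities, over $\mathbb R$ or $\mathbb C$.

A *mode at $\lambda$*, where $|\lambda|=1$, is a complex triple $(x,u,w)$ with $x^+=\lambda x$. For two modes at the same $\lambda$, the state terms in the polarized identities cancel.

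Finally, for a real matrix $F$, a symmetric matrix $U$ and $\Omega=I-\bar\lambda F$, expansion gives
$$U\Omega+\Omega^HU=U-F^\top UF+\Omega^HU\Omega.\tag{B.3}$$

### B.2 Proof of Lemma 4.1

**Step 1: Reductions.** If $Mv=0$, the nonnegative form in (i) vanishes at $v$, which forces $M\Omega^Hv=0$. So the range of $M$ is invariant under $\Omega$. Restricting $\Omega$ and $W$ to this range and compressing $Y$ preserves the hypotheses and the matrix $W\Omega^{-1}MW^H$. We may thus assume $M>0$.

After a change of coordinates, $M=I$ and $Y=\operatorname{diag}(y_1,\dots,y_d)$ with $0\le y_k\le\sinh^2a$. Replacing $\Omega$ by $\Omega+\epsilon I$, and letting $\epsilon\downarrow0$ at the end, we may also assume
$$N:=W^HW+\Omega+\Omega^H>0.$$
By (ii), $(I+Y)\Omega+\Omega^H(I+Y)\ge N>0$. Since $Y$ is diagonal, every leading principal submatrix of $\Omega$ is invertible.

**Step 2: Adding one state at a time.** Fix a unit vector $e$. Let $V_k$ be the span of the first $k$ coordinate vectors. There is a unique $x_k\in V_k$ with
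$$\Omega x_k-W^He\perp V_k.$$
Put $w_k=e+Wx_k$. Then $x_0=0$ and $w_d=(I+W\Omega^{-1}W^H)e$.

Since $x_k^H\Omega x_k=x_k^HW^He$, we have $|w_k|^2=1+|x_k|_N^2$. We can therefore write
$$|w_k|=\cosh\theta_k,\qquad|x_k|_N=\sinh\theta_k,\qquad\theta_0=0.$$

The difference $v=x_k-x_{k-1}$ lies in $V_k$, and $\Omega v\perp V_{k-1}$. Only coordinate $k$ can be nonzero in both $v$ and $\Omega v$. Hence $v^HY\Omega v=y_kv^H\Omega v$, and (ii) gives
$$|Wv|^2\le y_k\big(|v|_N^2-|Wv|^2\big).$$
Thus $|Wv|\le\tanh(a)|v|_N$. The triangle inequality now yields
$$\cosh\theta_k-\cosh\theta_{k-1}\le|Wv|\le\tanh(a)\,(\sinh\theta_k+\sinh\theta_{k-1}).$$
Unless both angles vanish, this says that $\tanh\frac{\theta_k-\theta_{k-1}}2\le\tanh a$. In either case $\theta_k\le\theta_{k-1}+2a$, so $\theta_d\le2da$. $\square$

### B.3 Proof of Theorem 4.2

Write $P=P^*$, $W=C^\top P$, $Q_*=Q+K^{*\top}RK^*$ and $\Gamma(K_0)=\gamma=\tanh a$. The definition of $L^*$ gives $-L^*=WA_*$. Define
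$$X=\sum_{t\ge0}(A_*^\top)^tQ_*A_*^t,\qquad Y=\sum_{t\ge0}(A_*^\top)^tW^\top WA_*^t.$$
Summing (B.1) along NE play gives $P=X-(Y-W^\top W)$. Hence
$$\Pi:=X-Y=P-PCC^\top P>0,\qquad\Pi C=W^\top S_*.$$

**Step 1: $Y\le\gamma^2X$.** Let $(x_t,z_t,w_t)_{t\ge0}$ be NE play from $x_0=\xi$. Put $v_t=Wx_{t+1}$ for $t\ge-1$ and $v_t=0$ for $t<-1$. Then $v_t=w_t$ for $t\ge0$, and
$$\|v\|^2=\xi^\top Y\xi,\qquad\|z\|^2=\xi^\top X\xi.$$

Drive the closed loop of $K_0$ from rest with the disturbance $v$. Call its state and output $x'$ and $z'$. Then $x_0'=Cv_{-1}$ and $\|z'\|\le\gamma\|v\|$. Polarizing (B.1) and summing over $t\ge0$,
$$\sum_{t\ge0}\big(z_t^\top z_t'-|v_t|^2\big)=\xi^\top Px_0'=|v_{-1}|^2.$$
So $\|v\|^2\le\gamma\|z\|\|v\|$, which proves $Y\le\gamma^2X$. Equivalently, $Y\le\sinh^2(a)\,\Pi$.

**Step 2: The frequency response.** Fix $|\lambda|=1$ and let $\Omega=I-\bar\lambda A_*$. By (B.3),
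$$W^\top W+\Pi\Omega+\Omega^H\Pi=Q_*+\Omega^H\Pi\Omega\ge0,\qquad Y\Omega+\Omega^HY\ge W^\top W.$$
Thus Lemma 4.1 applies with $M=\Pi^{-1}$.

Take a mode at $\lambda$ with $u=-K^*x$, and put $\tilde w=w+L^*x$. Then $x^+=A_*x+C\tilde w$, so $\Omega x^+=C\tilde w$. Therefore
$$w=\tilde w+WA_*x=S_*\tilde w+Wx^+=(I+W\Omega^{-1}\Pi^{-1}W^\top)S_*\tilde w.$$
Since $0<S_*\le I$, identity (B.2) gives $|S_*\tilde w|^2\le|\tilde w|_{S_*}^2=|w|^2-|z|^2$. It follows that
$$|w|^2\le\cosh^2(2da)\,(|w|^2-|z|^2),$$
that is, $|z|\le\tanh(2da)|w|$. This proves the inequality. The formula for $\Phi_d$ then follows from Theorem 3.5. $\square$

### B.4 Proof of Corollary 4.3

Fix a stabilizing $K$. For small $\tau>0$, let $K^*_\tau$ be the NE gain with $C$ replaced by $\tau C$. Theorem 4.2 gives
$$\tau\Gamma(K_\tau^*)\le\tanh\big(2d\operatorname{artanh}(\tau\Gamma(K))\big).$$
The implicit function argument of §A.2 shows that $K_\tau^*\to K_{\rm lqr}$ as $\tau\to0$. Dividing by $\tau$ and passing to the limit proves the bound. For sharpness, apply Lemma 3.4(a) and (b) with every $h_i=1/2$, and let $\delta\to0$. $\square$

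### B.5 Proof of Theorem 4.4

Write $K=K_{\rm lqr}$ and $\sigma=\sigma(\gamma)=\tanh a$. Define
$$A_0=A-BK-CL(K),\qquad C_0=CS_K^{-1/2},$$
$$\Delta=P_K-P^*\ge0,\qquad G=\sum_{t\ge0}A_0^tC_0C_0^\top(A_0^\top)^t.$$
Under $u=-Kx$, the dynamics are $x^+=A_0x+C_0e$, with $e$ as in (B.2). We will bound $\rho(\Delta G)$ and then apply Lemma 4.1 to this system.

**Step 1: A cubic estimate.** A *trajectory* is a solution of (2.1) that is square-summable over $t\in\mathbb Z$. It is *forward* if it vanishes for $t<0$, in which case $x_0=0$. For trajectories $f$ and $g$, set
$$J(f,g)=\langle z_f,z_g\rangle-\langle w_f,w_g\rangle.$$
Let $T$ be the operator $w\mapsto z$ under $K$ on $\ell_2(\mathbb Z)$, so that $\|T\|\le\gamma$. Denote its adjoint by $T^\top$. Define
$$D=(I-T^\top T)^{-1/2},\qquad\widetilde D=(I-TT^\top)^{-1/2},$$
$$p(f)=\widetilde D(z_f-Tw_f),\qquad n(f)=D(w_f-T^\top z_f).$$
Using $TD=\widetilde DT$ and expanding,
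$$J(f,g)=\langle p(f),p(g)\rangle-\langle n(f),n(g)\rangle.\tag{B.4}$$

We claim that, for every forward $f$ and every $r\in\ell_2$ supported on $t<0$,
$$|\langle Dr,n(f)\rangle|\le\sigma\|Dr\|\,\|p(f)\|.\tag{B.5}$$

The signal $y=z_f-Tw_f$ is the output of a forward trajectory with zero disturbance. On $t\ge0$, the signal $Tr$ is the output of undisturbed, LQR-optimal play. Polarizing (B.1) for the nominal problem ($C=0$, $w=0$) and summing over $t\ge0$ gives $\langle Tr,y\rangle=0$.

We also have $\langle r,w_f\rangle=0$ and $w_f-T^\top z_f=D^{-2}w_f-T^\top y$. Hence, for any scalar $c$,
$$\langle Dr,n(f)\rangle=-\langle r,(D^2-cI)T^\top y\rangle=-\big\langle Dr,\ (I-cD^{-2})T^\top p(f)\big\rangle.$$
Choose $c=(1-\frac34\gamma^2)^{-1}$. The spectral theorem gives
$$\|(I-cD^{-2})T^\top\|\le c\max_{0\le s\le\gamma}\big|s^3-\tfrac34\gamma^2s\big|=\frac{c\gamma^3}4=\sigma.$$
This proves (B.5).

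**Step 2: $\rho(\Delta G)\le\sinh^2a$.** Let $e$ be finitely supported on $t<0$. Let $f_0$ be the trajectory with $u=-Kx$ generated by $e$, and let $\xi$ be its state at time zero. Let $f_1$ agree with $f_0$ for $t<0$ and follow NE play from $\xi$ for $t\ge0$. Then $f=f_1-f_0$ is forward.

By (B.1), $J(f_1,g)=0$ for every forward $g$. The costs of $f_0$ and $f_1$ on $t\ge0$ are $|\xi|_{P_K}^2$ and $|\xi|_{P^*}^2$. Therefore
$$|\xi|_\Delta^2=J(f_0,f_0)-J(f_1,f_1)=J(f,f)=-J(f_0,f).\tag{B.6}$$

Now let $g$ be any forward trajectory with $u=-Kx$. Identity (B.2) gives $J(f_0,g)=0$, because the two $e$-signals have disjoint supports. Hence $J(f,g)=0$ as well. Since $z_g=Tw_g$, and $w_g$ is arbitrary on $t\ge0$, the signal $w-T^\top z$ is supported on $t<0$ for both $f_0$ and $f$.

We may thus use (B.5) with $Dr=n(f)$ and with $Dr=n(f_0)$. The first choice gives $\|n(f)\|\le\sigma\|p(f)\|$. For the second, note that $p(f_0)=0$ and $\|n(f_0)\|^2=-J(f_0,f_0)=\|e\|^2$. Together with (B.4) and (B.6), these give
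$$(1-\sigma^2)\|p(f)\|^2\le|\xi|_\Delta^2=\langle n(f_0),n(f)\rangle\le\sigma\|e\|\,\|p(f)\|.$$
So $|\xi|_\Delta^2\le\frac{\sigma^2}{1-\sigma^2}\|e\|^2=\sinh^2(a)\|e\|^2$. The map $e\mapsto\xi$ has Gramian $G$, and the claim follows.

**Step 3: Applying Lemma 4.1.** Under $u=-Kx$, subtracting (B.1) from (B.2) gives
$$|\hat w|^2-|\hat z|^2=|e|^2+|A_0x+C_0e|_\Delta^2-|x|_\Delta^2.$$
Here $\hat z$ depends only on $x$, and $\hat w=Ux+Ve$ for real matrices $U$ and $V$, with $V$ square. Comparing coefficients,
$$V^\top V=I+C_0^\top\Delta C_0,\qquad V^\top U=C_0^\top\Delta A_0,\qquad\Delta-A_0^\top\Delta A_0\ge-U^\top U.\tag{B.7}$$

Fix $|\lambda|=1$ and let $\Omega=I-\bar\lambda A_0$. The matrix $V^{-\top}[\,I,\ -C_0^\top\Delta^{1/2}]$ has orthonormal rows. For every vector $v$, it follows that
$$|Uv|^2=|V^{-\top}C_0^\top\Delta(v-\Omega v)|^2\le|C_0^\top\Delta v|^2+|\Omega v|_\Delta^2.$$
Combining this with (B.3) and (B.7), we obtain
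$$\Delta C_0C_0^\top\Delta+\Omega^H\Delta+\Delta\Omega\ge0.$$
Identity (B.3), applied to $A_0^\top$ and $\bar\lambda$, also gives $G\Omega^H+\Omega G\ge C_0C_0^\top$.

Lemma 4.1 therefore applies with $(\Omega^H,C_0^\top,\Delta,G)$ in place of $(\Omega,W,M,Y)$. Taking the adjoint of its conclusion,
$$\|I+C_0^\top\Delta\Omega^{-1}C_0\|\le\cosh(2da).$$
For a mode at $\lambda$ with $u=-Kx$, we have $x^+=\Omega^{-1}C_0e$, and (B.7) gives $V^\top\hat w=e+C_0^\top\Delta x^+$. All singular values of $V$ are at least one, so
$$|\hat w|\le\cosh(2da)\,|e|.\tag{B.8}$$

**Step 4: Comparing the two gains.** Take two modes at $\lambda$ with the same unit disturbance $w$, one under $K$ and one under $K^*$. Label them by $0$ and $*$, and write $|z_0|=\tanh\theta_0$ and $|z_*|=\tanh\theta_*$.

By (B.2), $|e_0|=1/\cosh\theta_0$. We have $\hat z_*=0$, so (B.1) gives $|\hat w_*|=1/\cosh\theta_*$. Polarizing (B.1) gives $1-z_0^Hz_*=\hat w_0^H\hat w_*$. With (B.8), this implies
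$$1-\tanh\theta_0\tanh\theta_*\le\frac{\cosh(2da)}{\cosh\theta_0\cosh\theta_*}.$$
Equivalently, $\cosh(\theta_*-\theta_0)\le\cosh(2da)$, so $|\theta_*-\theta_0|\le2da$.

Maximizing over $\lambda$ and $w$ proves the first claim of the theorem. The bounds on $\Psi_d$ follow from this claim and Theorem 3.5. $\square$
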